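\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}

\title{\bf Sharp Identification of Counterfactual Distributions under Injective Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what an instrument identifies when every potential outcome is an injective, otherwise arbitrary, function of one unmeasured confounder. Sun and Zhang (2026) state that a completeness condition identifies the confounder and the counterfactual marginals in this model. We show that it does not, and replace their statement by sharp results. First, for a binary treatment, an arbitrary relevant instrument and outcomes of any dimension, we compute the largest identified function of the confounder. This gives necessary and sufficient conditions for point identification, all testable implications of the model, and sharp closed-form bounds on the marginal and joint distribution functions of the potential outcomes. Second, for any finite treatment and an atomless outcome, we prove that the counterfactual laws compatible with the data up to arbitrarily small errors in total variation form the feasible set of one linear program. We give conditions under which no error is needed, and confidence intervals that converge to the resulting bounds. For a continuous treatment, we show that arbitrarily small errors make every dose-response curve within the observed range compatible with the model.
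\end{abstract}

\section{Introduction}

Questions about who benefits from a treatment, and by how much, concern the joint law of the potential outcomes. When treatment is confounded, an instrumental variable (IV) alone can leave even the marginal laws in a wide identified set \citep{kitagawa}. One way to narrow the set is to suppose that a single latent variable drives all potential outcomes and can be read off from any one of them. The established results of this kind also use an order restriction: monotonicity for scalar outcomes \citep{ch,vx,nasr}, and cyclical or triangular monotonicity for vector outcomes \citep{kono,flowiv}. \citet[Theorem 5]{sz} drop the order restriction. From injectivity, positivity and completeness they conclude that the confounder is identified up to an invertible map, and with it the counterfactual marginals. They leave partial identification of the latent space as an open problem.

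That conclusion does not follow from its hypotheses. Example~\ref{ex:counter} gives two models that satisfy all of them, generate the same data, and have different average treatment effects (ATE). The model nevertheless carries a good deal of information, and this paper determines how much.

Our first contribution is a complete solution for a binary treatment. From the posterior law of the instrument we build an observable statistic $W$, and we prove that the identified functions of the confounder are exactly the functions of $W$. The confounder is therefore identified if and only if $W$ and the treatment determine the outcome. Whether or not it is, we obtain the sharp bounds on the counterfactual distribution. They are weighted Fr\'echet--Hoeffding bounds conditional on $W$, and they extend the covariate-assisted bounds of \citet{fgz} and \citet[Theorem 2]{sz} to unmeasured confounding. No smoothness, monotonicity or restriction on treatment selection is used.

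Our second contribution concerns general treatments. We call a counterfactual law stably compatible with the data if it is a limit of laws that fit arbitrarily small perturbations of the data. For a finite treatment, we prove that these laws are the solutions of a linear balance equation. The nonconvex search for an invertible representation is thereby replaced by a linear program. In two broad cases the program is sharp without any perturbation. For a continuous treatment, the model has essentially no stable identifying power.

The closest earlier results are the following. \citet{vx} identify the map from one potential outcome to the other as the increasing transport between two complier distributions. Our Theorem~\ref{thm:main} describes all the maps that remain when monotonicity is removed. \citet{symm} characterize the compatible counterfactual maps by a symmetry group, for diffeomorphic mechanisms with treatment ignorable given covariates. We treat hidden confounding, and we compute the invariants of the corresponding group and the resulting bounds. \citet{marx} and \citet{tbs} derive sharp IV bounds under a threshold model of selection, the latter by optimal transport. We restrict the outcome equation and leave selection free.

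Section~\ref{sec:model} sets up the model and the balance equation. Section~\ref{sec:binary} solves the binary case. Section~\ref{sec:general} covers general treatments and inference. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:discuss} states what remains open. All proofs are in the Appendix.

\section{Counterfactual laws under injective confounding via the posterior of the instrument}\label{sec:model}

\subsection{Model}

We observe i.i.d.\ copies of $(S,A,Y)\sim P$. The instrument $S$ has law $\sigma$ on a standard Borel space. Except in Section~\ref{sec:cont}, the treatment $A$ takes each value in $\{0,\dots,k\}$ with positive probability. The outcome $Y$ lies in $\cY=[0,1]^d$ and may be discrete, continuous or mixed. Unbounded outcomes can be brought into this range by increasing transformations. We write $\mu_a=P(A=a,\,Y\in\cdot)$, and $\|\cdot\|$ for the total variation norm, so that probability measures have norm one.

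\begin{assumption}[Injective IV model]\label{ass:model}
There is a confounder $Z$, with values in a standard Borel space, such that
\begin{enumerate}
\item[(i)] $Y=Y(A)$ and $Y(a)=g(a,Z)$, where each $g(a,\cdot)$ is Borel and injective;
\item[(ii)] $Z\indep S$;
\item[(iii)] $\Pr(A=a\mid Z)>0$ almost surely for every $a$.
\end{enumerate}
\end{assumption}

A \emph{model} is a structure that satisfies Assumption~\ref{ass:model}. These are Assumptions 3.1, 3.2 and 3.4 of \citet{sz}, with $Z$ their $Z_C$. Their treatment equation $A=g_A(Z_S)$, $Z_S=h(Z_C,S,\varepsilon_S)$ allows any conditional law of $A$ given $(Z,S)$, as one sees by taking $Z_S=A$. We call a model \emph{complete} if, for almost every $z$, the only bounded $f$ with $\E[f(A)\mid Z=z,S]=0$ almost surely is $f=0$. Their Assumption 3.3 implies completeness in this sense, and is equivalent to it when $Z_S=A$.

Let $\bY=(Y(0),\dots,Y(k))$. The \emph{counterfactual law} of a model is the law $Q$ of $(A,\bY)$. The \emph{identified set} $\cI(P)$ consists of the counterfactual laws of all models with observed law $P$.

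\begin{definition}[Admissible representation]
A statistic $\widehat Z=e(A,Y)$ is \emph{admissible} if $\widehat Z\indep S$ and $Y$ is almost surely a function of $(A,\widehat Z)$.
\end{definition}

Since $Y$ is a function of $(A,Z)$, the second requirement is equivalent to the predictive sufficiency $Y\indep Z\mid(A,\widehat Z)$ of \citet{sz}. Their Theorem 5 asserts that in a complete model every admissible representation is an invertible function of $Z$, and that adjusting for it recovers the ATE.

\begin{example}[Completeness does not identify the ATE]\label{ex:counter}
Let $Z$ be uniform on $[0,1]$, let $S$ be an independent fair coin, and set
\[
\Pr(A=1\mid Z,S)=\frac{1+Z+S}{4},\qquad Y(0)=Y(1)=Z .
\]
This model is complete and its ATE is zero. Put $\widehat Z=AY+(1-A)(1-Y)$. Given $S=s$, the density of $\widehat Z$ is
\[
\frac{1+z+s}{4}+1-\frac{2-z+s}{4}=\frac{3+2z}{4},
\]
which is free of $s$. So $\widehat Z$ is admissible, although it is not a function of $Z$. It is the confounder of a second model, with $Y(1)=\widehat Z$, $Y(0)=1-\widehat Z$ and $\Pr(A=1\mid\widehat Z=z,S=s)=(1+z+s)/(3+2z)$. This model is also complete and has the same observed law. Its ATE is $2\E\widehat Z-1=1/12$.
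\end{example}

The gap in the argument of \citet{sz} is in Step 1(a) of their proof. Completeness is applied at each value of the confounder, but independence supplies only an identity integrated over those values. Contributions from different values can cancel, as they do above.

\subsection{A balance equation}

The information in the data is carried by the posterior of the instrument and its deviation from the prior,
\[
L(a,y)=P(S\in\cdot\mid A=a,Y=y),\qquad u(a,y)=L(a,y)-\sigma .
\]
For a law $Q$ of $(A,\bY)$, write $q_a(\by)=Q(A=a\mid\bY=\by)$.

\begin{definition}[Balanced laws]
A law $Q$ is \emph{balanced} if $Q(A=a,\,Y(a)\in\cdot)=\mu_a$ for every $a$ and
\begin{equation}\label{eq:balance}
\E_Q\big[u(A,Y(A))\mid\bY\big]=\sum_{a=0}^k q_a(\bY)\,u(a,Y(a))=0\qquad\text{almost surely}.
\end{equation}
The set of balanced laws is $\cB(P)$. A law is \emph{positive} if every $q_a(\bY)>0$ almost surely. It is \emph{injective} if $\bY$ lies almost surely in a Borel set on which each coordinate $\by\mapsto y_a$ is one-to-one.
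\end{definition}

\begin{lemma}\label{lem:balance}
$\cI(P)$ is the set of balanced laws that are positive and injective.
\end{lemma}

Equation \eqref{eq:balance} says that posteriors average to the prior within each latent type. It is a conditional form of Bayes plausibility \citep{kg}. It is linear in $Q$, like the constraint in martingale optimal transport \citep{bhp}. The remaining task is to understand the nonconvex requirement of injectivity.

\section{Sharp counterfactual bounds with a binary treatment via conditional couplings}\label{sec:binary}

\subsection{Identification}

Let $k=1$ and $\rho_a(y)=\|u(a,y)\|$.

\begin{assumption}[Relevance]\label{ass:rel}
$\rho_a>0$ holds $\mu_a$-almost everywhere, for $a=0,1$.
\end{assumption}

In any model, Bayes' rule gives
\begin{equation}\label{eq:bayes}
L(a,g(a,z))(ds)=\frac{\Pr(A=a\mid Z=z,S=s)}{\Pr(A=a\mid Z=z)}\,\sigma(ds).
\end{equation}
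So Assumption~\ref{ass:rel} is exactly completeness, expressed in observables. Define
\[
c_a=\int\rho_a\,d\mu_a,\qquad \lambda_a=\frac{\rho_a\mu_a}{c_a},\qquad w_a=\frac{c_a}{\rho_a}.
\]
Then $\lambda_a$ is a probability measure and $\mu_a=w_a\lambda_a$. For a binary instrument and no defiers, $\lambda_0$ and $\lambda_1$ are the complier outcome distributions of \citet{ir}.

\begin{definition}[The statistic $W$]
Let
\[
R_a(y)=(2a-1)\,\frac{u(a,y)}{\rho_a(y)},\qquad M_a(y)=\lambda_a\big(\{y\}\mid R_a=R_a(y)\big),\qquad W_a=(R_a,M_a).
\]
Write $R=R_A(Y)$, $M=M_A(Y)$ and $W=W_A(Y)$.
\end{definition}

By \eqref{eq:bayes}, $R$ is the direction in which the instrument moves a unit's treatment probability. The component $M$ is the conditional mass of the unit's outcome among all outcomes with that direction. Its role comes from the classification of measurable partitions by \citet{rokhlin}.

Let $\Pi$ be the set of couplings $\gamma$ of $\lambda_0$ and $\lambda_1$ under which $W_0(y_0)=W_1(y_1)$ almost surely. Each coupling defines a law
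\[
Q_\gamma(A=a,\,dy_0,\,dy_1)=w_a(y_a)\,\gamma(dy_0,dy_1).
\]
Call $\varphi(a,y_0,y_1)$ \emph{regular} if, for each $a$, it is a uniform limit of linear combinations of indicators of Borel rectangles $B_0\times B_1$. Continuous functions are regular, as are bounded Borel functions of one potential outcome.

\begin{theorem}[Sharp identification]\label{thm:main}
Let $k=1$ and let Assumption~\ref{ass:rel} hold.
\begin{enumerate}
\item[(i)] \emph{(testable content)} $\cI(P)$ is nonempty if and only if $c_0=c_1$ and the law of $W_0$ under $\lambda_0$ equals the law of $W_1$ under $\lambda_1$.
\end{enumerate}
When $\cI(P)$ is nonempty, the following also hold.
\begin{enumerate}
\item[(ii)] \emph{(identified set)} $\cI(P)$ consists of the laws $Q_\gamma$ for which $\gamma\in\Pi$ is concentrated on the graph of an injective Borel map. For every regular $\varphi$,
\[
\sup_{Q\in\cI(P)}\E_Q\,\varphi(A,\bY)=\sup_{\gamma\in\Pi}\int\sum_{a=0}^1w_a(y_a)\,\varphi(a,y_0,y_1)\,d\gamma ,
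\]
and likewise for the infimum.
\item[(iii)] \emph{(identified representation)} A statistic of $(A,Y)$ is almost surely a function of every admissible representation if and only if it is almost surely a function of $W$.
\item[(iv)] \emph{(point identification)} The following are equivalent: all admissible representations are invertible functions of one another; $\cI(P)$ is a single point; $Y$ is almost surely a function of $(A,W)$. In that case the confounder is an invertible function of $W$.
\end{enumerate}
\end{theorem}

Part (iv) is the necessary and sufficient condition for the subspace identification asserted by \citet{sz}. Part (iii) answers their question about partial identification of the latent space, for a binary treatment.

The proof first shows that balanced laws correspond to couplings that match $R$. An injective coupling must match $M$ as well. Conditional on $W$, the outcome is either atomless or uniform on a finite set, and in both cases injective maps reach the optimal transport value. Details are in Appendix~\ref{app:main}.

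\subsection{Weighted Fr\'echet--Hoeffding bounds}

The transport problem has a closed form for the main distributional targets. Let $\E_\lambda$ denote expectation over the common law of $W_0$ and $W_1$ in Theorem~\ref{thm:main}(i). Fix $t_0,t_1\in\cY$, and put
\[
B_a=\{y\le t_a\},\quad \theta_a=\lambda_a(B_a\mid W),\quad \underline m=\max\{\theta_0+\theta_1-1,0\},\quad \overline m=\min\{\theta_0,\theta_1\}.
\]
Let $H_a(\cdot\mid W)$ be the nondecreasing rearrangement, on $(0,\theta_a)$, of $w_a$ under the restriction of $\lambda_a(\cdot\mid W)$ to $B_a$. For a bounded Borel $f$, let $G_f(\cdot\mid W)$ be the quantile function of $f$ under $\lambda_1(\cdot\mid W)$. Let $G_0(\cdot\mid W)$ be that of $w_0$ under $\lambda_0(\cdot\mid W)$.

\begin{theorem}[Closed-form bounds]\label{thm:closed}
Let $k=1$, let Assumption~\ref{ass:rel} hold, and let $\cI(P)$ be nonempty.
\begin{enumerate}
\item[(i)] \emph{(joint distribution)} The infimum and supremum of $Q(Y(0)\le t_0,\,Y(1)\le t_1)$ over $\cI(P)$ are
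\[
\E_\lambda\sum_{a=0}^1\int_0^{\underline m}H_a(v\mid W)\,dv
\qquad\text{and}\qquad
\E_\lambda\sum_{a=0}^1\int_{\theta_a-\overline m}^{\theta_a}H_a(v\mid W)\,dv .
\]
\item[(ii)] \emph{(marginals)} The infimum and supremum of $\E_Qf(Y(1))-\int f\,d\mu_1$ over $\cI(P)$ are
\[
\E_\lambda\int_0^1G_0(v\mid W)\,G_f(1-v\mid W)\,dv
\qquad\text{and}\qquad
\E_\lambda\int_0^1G_0(v\mid W)\,G_f(v\mid W)\,dv .
\]
The law of $Y(1)$ is point identified if and only if $Y\indep S\mid(A=0,W)$. The symmetric statements hold for $Y(0)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to observed confounding]
Suppose that both marginals are point identified. Then $w_0$ and $w_1$ are functions of $W$, so $\theta_a=P(Y\le t_a\mid A=a,W)$, and the law of $W$ under $P$ has density $w_0+w_1$ with respect to its law under $\lambda_a$. The bounds in (i) become $\E_P\max\{\theta_0+\theta_1-1,0\}$ and $\E_P\min\{\theta_0,\theta_1\}$. These are the bounds of \citet[Theorem 2]{sz}, with $W$ in place of the observed confounders.
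\end{remark}

\section{Stable counterfactual bounds with general treatments via linear programming}\label{sec:general}

\subsection{Identification}

The observed law is never known exactly. We therefore also study the counterfactual laws that no positive level of accuracy can exclude.

\begin{definition}[Stable identified set]
$\cI^*(P)$ is the set of weak limits of sequences $Q_n\in\cI(P_n)$ with $\|P_n-P\|\to0$.
\end{definition}

\subsubsection{Finite treatments}

\begin{theorem}[Sharpness of the balance equation]\label{thm:finite}
Let $k\ge1$ and let $Y$ be atomless. The instrument is arbitrary.
\begin{enumerate}
\item[(i)] \emph{(stable set)} $\cI^*(P)=\cB(P)$, and this set is convex and weakly compact. If $S$ takes at least $k+1$ values, the equality persists when only complete models are allowed.
\item[(ii)] \emph{(no perturbation)} A positive balanced law $Q$ lies in the weak closure of $\cI(P)$ itself under either of the following conditions.
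\begin{enumerate}
\item[(a)] The conditional law of $Y$ given $(A,L(A,Y))$ is atomless.
\item[(b)] The values of $u$ lie in a finite-dimensional space $\mathbb V$, and $u(0,Y(0)),\dots,u(k,Y(k))$ span $\mathbb V$ almost surely under $Q$.
\end{enumerate}
Under (b), the approximating laws can be chosen to satisfy (b) too.
\end{enumerate}
\end{theorem}

Thus the stable bounds on $\E\varphi(A,\bY)$, for continuous $\varphi$, are the values of a linear program over $\cB(P)$. Stable point identification holds exactly when $\cB(P)$ is a single point. Condition (a) is natural when the outcome has more dimensions than the instrument has contrasts. Condition (b) covers scalar outcomes. For example, with a binary instrument and $u(A,Y)\ne0$ almost surely, every positive balanced law satisfies it.

The proof of (i) and (ii)(a) hides the whole vector $\bY$ in the fine detail of each potential outcome. This follows the classical approximation of couplings by maps \citep{ambrosio}, but here the posterior of the instrument must be preserved. Under (b) there is in general no room to hide information at a fixed posterior. We instead cut $Q$ into small pieces, separate them by the purification method of \citet{dww}, and solve the balance equation exactly on each piece. Details are in Appendix~\ref{app:finite}.

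\begin{remark}[As many instrument values as treatments]\label{rem:square}
Let $Y$ be atomless and let $S$ take $k+1$ values. Let $\mathbb V$ be the $k$-dimensional space of signed measures of total mass zero. For a positive balanced law, the spanning condition says that the measures $L(a,Y(a))$ are linearly independent. By \eqref{eq:bayes}, this is completeness. So under all the assumptions of \citet{sz}, the sharp bounds for continuous $\varphi$ are the extremes over positive balanced laws that satisfy (b). The proof also shows that in this case the counterfactual law is \emph{never} point identified.

Suppose further that $S\in\{0,\dots,k\}$ and $L(a,y)\{b\}<\sigma\{b\}$ whenever $b\ne a$, as when each arm encourages its own treatment. The matrix with entries $-u(a,y_a)\{b\}$ is then the generator of an irreducible Markov chain. It has rank $k$ and a strictly positive left null vector. Hence every balanced law is positive and satisfies (b), and the closure of $\cI(P)$ is all of $\cB(P)$.
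\end{remark}

\begin{remark}[Exact versus stable identification]\label{rem:stable}
In the setting of Theorem~\ref{thm:closed} with $Y$ atomless, Step 1 of Appendix~\ref{app:main} shows that $\cB(P)$ corresponds to the couplings that match $R$. The stable bounds are therefore given by the same formulas with $W$ replaced by $R$. Stable point identification holds if and only if $Y$ is a function of $(A,R)$. The additional information in $M$ is lost under arbitrarily small perturbations.
\end{remark}

\subsubsection{Continuous treatments}\label{sec:cont}

\citet{sz} also apply their model to continuous treatments. In this case we read Assumption~\ref{ass:model}(iii) as saying that the law of $(A,Z)$ has the same null sets as the product of its marginals.

\begin{theorem}[No stable identification]\label{thm:cont}
Let $A$ be atomless on a standard Borel space, and let the laws $P(Y\in\cdot\mid A=a)$ be atomless. Suppose that $P$ is absolutely continuous with respect to the product of $\sigma$ and the law of $(A,Y)$. Let $(\nu_a)$ be any Markov kernel such that $\nu_a$ has the same null sets as $P(Y\in\cdot\mid A=a)$.

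For every $\varepsilon>0$ there is a model, with observed law within $\varepsilon$ of $P$, in which $Y(a)\sim\nu_a$ for almost every $a$. If $S$ is atomless, the model can be taken complete.
\end{theorem}

The proof gives invertible representations that are arbitrarily close to independent of $S$ and imply any such $(\nu_a)$, including the confounded law $P(Y\in\cdot\mid A=a)$. A small independence penalty therefore does not certify a dose-response curve unless the encoder is restricted further. The result is related to the nontestability theorem of \citet{gunsilius}, which also uses measure-preserving maps. That theorem concerns whether some IV model fits the data, whereas here the counterfactual marginals are prescribed.

\subsection{Estimation and Inference}

We return to finite treatments. No representation has to be learned. Given a law $\tilde P$ with posterior deviation $\tilde u$, let $\cB_\delta(\tilde P)$ be the convex set of laws $Q$ such that
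\[
\big\|Q_{A,Y(A)}-\tilde P_{A,Y}\big\|\le\delta,\qquad
\E_Q\Big\|\E_Q\big[\tilde u(A,Y(A))\mid\bY\big]\Big\|\le3\delta ,
\]
where subscripts denote marginal laws. Let $\hat P$ be an estimator of $P$ from $n$ observations. For continuous $\varphi$, let $C_\varphi$ be the range of $\E_Q\varphi$ over $\cB(P)$, and let $\hat C_\varphi$ be its range over $\cB_{\delta_n}(\hat P)$.

\begin{theorem}[Inference]\label{thm:inf}
Let $\cB(P)$ be nonempty.
\begin{enumerate}
\item[(i)] \emph{(validity and consistency)} Suppose that $\|\hat P-P\|\le\delta_n$ with probability at least $1-\alpha_n$. Then with at least that probability, $C_\varphi\subseteq\hat C_\varphi$ for all continuous $\varphi$. If $\delta_n\to0$ and $\alpha_n\to0$, the endpoints of $\hat C_\varphi$ converge in probability to those of $C_\varphi$.
\item[(ii)] \emph{(optimality)} Let $Y$ be atomless and fix $n$. Suppose that a closed confidence set for $\E\varphi(A,\bY)$ has coverage at least $1-\alpha$ in every model whose observed law lies in some total variation neighborhood of $P$. Then under $P$ it contains each point of $C_\varphi$ with probability at least $1-\alpha$.
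\end{enumerate}
\end{theorem}

For a finite instrument and H\"older outcome densities of known regularity, a histogram satisfies the premise of (i) with $\delta_n,\alpha_n\to0$. Part (ii) applies the total variation argument of \citet{romano} and \citet{css} to Theorem~\ref{thm:finite}.

\section{Worked examples}\label{sec:examples}

\subsection{Sharp bounds in the counterexample}

In Example~\ref{ex:counter}, both $\lambda_0$ and $\lambda_1$ are uniform and $W$ is constant. The weights are $w_0(y)=(5-2y)/8$ and $w_1(y)=(3+2y)/8$. Under $Q_\gamma$,
\[
\mathrm{ATE}=\int\Big(1+\frac{y_1-y_0}{4}\Big)(y_1-y_0)\,d\gamma=\frac14\int(y_1-y_0)^2\,d\gamma .
\]
The sharp bounds are $[0,1/12]$, and the two models in the example attain them.

For comparison, drop injectivity. The same data arise from compliers of mass $1/4$, always-takers with outcome density $(1+y)/4$, and never-takers with outcome density $(2-y)/4$. The missing outcomes of the last two groups are arbitrary, so every ATE in $[-1/3,5/12]$ is compatible. Injectivity identifies no part of the confounder here, yet it makes the interval nine times shorter.

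\subsection{Point identification through the mass component}

Let $Z$ be uniform on $[0,1]$, let $S$ be independent and uniform on $\{0,1,2\}$, and let $Y(0)=Y(1)=Z$. Fix $b\in(0,1)$ and set
\[
\tau(z)=\min\Big\{\frac zb,\frac{1-z}{1-b}\Big\},\qquad
\Pr(A=1\mid Z,S)=\frac12+\frac14\cos\Big(\tau(Z)+\frac{2\pi S}{3}\Big).
\]
Then $R$ carries the same information as $\tau(Z)$. Given $R$, each $\lambda_a$ has two atoms, of masses $b$ and $1-b$. By Theorem~\ref{thm:main}, the confounder and the joint law are point identified if and only if $b\ne1/2$. By Remark~\ref{rem:stable}, the joint law is not stably identified for any $b$. Both marginals are stably identified for every $b$, because the weights are functions of $R$.

\section{Discussion}\label{sec:discuss}

Under injective confounding, an instrument acts through one linear condition: its posterior must average to its prior within each latent type. For a binary treatment this leads to a full description of the identified set and of the identified part of the confounder. For finite treatments it describes exactly what survives small errors in the observed law. Requiring completeness does not shrink the stable set.

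Three limitations remain. First, with three or more treatment levels we obtain the unperturbed bounds only under the conditions of Theorem~\ref{thm:finite}(ii). Elsewhere the linear program is valid, and sharp in the stable sense when $Y$ is atomless, but it may be wider than $\cI(P)$. Second, sharpness is relative to Borel mechanisms, as in \citet{sz}. Our bounds remain valid if $g$ is required to be smooth or monotone, but they may then cease to be sharp. Third, Theorem~\ref{thm:inf} gives no convergence rate. Root-$n$ inference for the closed-form bounds is left open.

\appendix
\section*{Technical Appendix}

All spaces are standard Borel. This includes the space of finite signed measures on the instrument space, on which the total variation norm is a Borel function. We use the Lusin--Souslin theorem without comment: an injective Borel map has a Borel image and a Borel inverse. A map is \emph{a.e.\ injective} if it is injective on a Borel set of full measure.

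\section{Proof of Lemma~\ref{lem:balance} and two auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
In a model, $(A,Y)$ and $(A,Z)$ generate the same $\sigma$-field. Hence $\Pr(S\in\cdot\mid A,Z)=L(A,Y)$. Averaging given $Z$ and using $Z\indep S$ gives $\E[u(A,Y)\mid Z]=0$. Since $\bY$ and $Z$ also generate the same $\sigma$-field, $Q$ is balanced and positive. It is injective because each $g(a,\cdot)$ is.

Conversely, let $Q$ be balanced. Draw $(A,\bY)\sim Q$ and then $S\sim L(A,Y(A))$. We call this the \emph{canonical extension} of $Q$. Its observed law is $P$, and \eqref{eq:balance} gives $\bY\indep S$. If $Q$ is positive and injective, then $Z=\bY$ and $g(a,\by)=y_a$ define a model.
\end{proof}

The next lemma is a special case of the results of \citet{rokhlin}.

\begin{lemma}[Matching]\label{lem:match}
Let $\nu_0,\nu_1$ be probability measures, and let $D_0,D_1$ be Borel maps such that the law of $D_0$ under $\nu_0$ equals that of $D_1$ under $\nu_1$. Suppose that, for almost every $x$, the laws $\nu_a(\cdot\mid D_a=x)$ are both atomless or both uniform on the same finite number $N(x)$ of points. Then there is an a.e.\ injective Borel map $T$ with $T_\#\nu_0=\nu_1$ and $D_1\circ T=D_0$ almost everywhere.
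\end{lemma}

\begin{proof}
Embed both spaces in $[0,1]$ and let $V_a(y)=\nu_a([0,y]\mid D_a=D_a(y))$. Given $D_a=x$, the variable $V_a$ is uniform on $[0,1]$ or on $\{1/N(x),\dots,1\}$. The conditional quantile function evaluated at $V_a$ returns $y$ almost surely. So $(D_0,V_0)$ and $(D_1,V_1)$ are a.e.\ injective and have the same law. Take $T=(D_1,V_1)^{-1}\circ(D_0,V_0)$.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:pert}
(a) If $\|\tilde P-P\|\le\delta$, then $\cB(P)\subseteq\cB_\delta(\tilde P)$.

(b) If $\|P_n-P\|\le\delta_n\to0$, $Q_n\in\cB_{\delta_n}(P_n)$ and $Q_n\to Q$ weakly, then $Q\in\cB(P)$.
\end{lemma}

\begin{proof}
(a) Let $\tilde L$ be the posterior under $\tilde P$. Then
\[
\E_P\|\tilde L-L\|=\|P_{A,Y}\otimes\tilde L-P\|\le\|P_{A,Y}-\tilde P_{A,Y}\|+\|\tilde P-P\|\le2\delta .
\]
The two priors differ by at most $\delta$, so $\E_P\|\tilde u-u\|\le3\delta$. Now apply \eqref{eq:balance} and Jensen's inequality.

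(b) The law of $(A,Y(A))$ under $Q_n$ is within $2\delta_n$ of $P_{A,Y}$. Since $(a,\by)\mapsto(a,y_a)$ is continuous, its law under $Q$ is $P_{A,Y}$. Let $u_n$ be the posterior deviation of $P_n$. Fix a Borel set $B$ of instrument values, put $f(a,y)=u(a,y)(B)$, and let $\phi$ be continuous with $|\phi|\le1$. By the bound in (a) and $\|u_n-u\|\le4$,
\[
\big|\E_{Q_n}[\phi(\bY)f(A,Y(A))]\big|\le3\delta_n+\E_{Q_n}\|u_n-u\|\le14\delta_n .
\]
Choose a continuous $f'$ with $\E_P|f-f'|\le\varepsilon$. Then $\E_{Q_n}|f-f'|\le\varepsilon+o(1)$ and $\E_Q|f-f'|\le\varepsilon$. Weak convergence, applied to $\phi f'$, gives $|\E_Q[\phi f]|\le2\varepsilon$. Hence $\E_Q[f(A,Y(A))\mid\bY]=0$. Letting $B$ range over a countable generating algebra proves \eqref{eq:balance}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1. Balanced laws are weighted couplings.}
Let $Q$ be balanced, and let $\Gamma$ be the law of $\bY$. By Assumption~\ref{ass:rel}, for $\Gamma$-almost every $\by$ we have $u(a,y_a)\ne0$ whenever $q_a(\by)>0$. So at least one term in $q_0u(0,y_0)+q_1u(1,y_1)=0$ is nonzero, and therefore both are. It follows that $Q$ is positive and that
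\[
R_0(y_0)=R_1(y_1),\qquad q_0\rho_0(y_0)=q_1\rho_1(y_1)=:\kappa(\by)>0 .
\]
The measure $\kappa\Gamma$ has marginals $\rho_0\mu_0$ and $\rho_1\mu_1$. Hence $c_0=c_1=:c$, and $\gamma=\kappa\Gamma/c$ is a coupling of $\lambda_0$ and $\lambda_1$ that matches $R$. Also $q_a\Gamma=w_a(y_a)\gamma$, so $Q=Q_\gamma$.

Conversely, let $c_0=c_1=c$ and let $\gamma$ be a coupling that matches $R$. Then $Q_\gamma$ is positive. It is balanced because $w_a\lambda_a=\mu_a$ and $w_0u(0,y_0)+w_1u(1,y_1)=c\{R_1(y_1)-R_0(y_0)\}=0$.

By Lemma~\ref{lem:balance}, when $c_0=c_1$ the elements of $\cI(P)$ thus correspond one-to-one to the a.e.\ injective maps $T$, modulo null sets, with
\begin{equation}\label{eq:T}
T_\#\lambda_0=\lambda_1,\qquad R_1\circ T=R_0 .
\end{equation}

\paragraph{Step 2. The mass component.}
Let $T$ be such a map. By uniqueness of disintegration, $T$ carries $\lambda_0(\cdot\mid R_0=r)$ to $\lambda_1(\cdot\mid R_1=r)$ for almost every $r$. It is injective on a set of full conditional measure, so it preserves the masses of points. Hence $W_1\circ T=W_0$ almost everywhere. This proves necessity in (i) and the description of $\cI(P)$ in (ii).

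Now suppose that the conditions in (i) hold. If $m=0$, the law $\lambda_a(\cdot\mid W_a=(r,m))$ is the normalized atomless part of $\lambda_a(\cdot\mid R_a=r)$. If $m>0$, it is uniform on the atoms of mass $m$. Their number is
\[
N(r,m)=\lambda_a(M_a=m\mid R_a=r)/m .
\]
This number is determined almost everywhere by the law of $W_a$, so it is the same for $a=0,1$. Lemma~\ref{lem:match} with $D_a=W_a$ gives a map satisfying \eqref{eq:T}. This proves sufficiency in (i). Below, $V_a$ denotes the conditional rank given $W_a$ from the proof of that lemma.

\paragraph{Step 3. Sharpness.}
Fix $\gamma\in\Pi$ and $\varepsilon>0$, and let $\ell(y_0,y_1)=\sum_aw_a(y_a)\varphi(a,y_0,y_1)$. Approximate $w_a$ in $L^1(\lambda_a)$ and $\varphi$ uniformly by simple functions. This gives a finite Borel partition of $\cY$ and a function $\tilde\ell$, constant on products of cells, such that $\int|\ell-\tilde\ell|\,d\gamma'\le\varepsilon$ for \emph{every} coupling $\gamma'$ of $\lambda_0$ and $\lambda_1$. Write $C(y)$ for the cell of $y$. We construct $T$ separately on $\{M_0>0\}$ and $\{M_0=0\}$, ignoring a part if it is null.

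Given $W=(r,m)$ with $m>0$, the coupling $\gamma$ is $1/N$ times a doubly stochastic $N\times N$ matrix in the coordinates $(V_0,V_1)$. By Birkhoff's theorem it is a convex combination of permutations. So the permutation that maximizes the conditional integral of $\ell$ does at least as well as $\gamma$. Taking the first maximizer in a fixed enumeration makes the choice Borel in $(r,m)$.

On $\{M_a=0\}$, the law of $y_a$ given $(W_a,C(y_a))$ is atomless, so its conditional rank is uniform. Use this rank to assign to $y_a$ a partner cell, with the conditional probabilities that $\gamma$ gives to $C(y_{1-a})$. Let $D_a(y_a)$ list $W_a$ and the two cells, with the cell for treatment $0$ first. Both $D_0$ and $D_1$ have the law of $(W,C(y_0),C(y_1))$ under $\gamma$ on this part. The conditional laws given $D_a$ are normalized restrictions of atomless laws, so they are atomless. Lemma~\ref{lem:match} gives a map that matches $W$ and, on this part, gives every product of cells the same mass as $\gamma$ does.

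The combined map $T$ satisfies \eqref{eq:T} and $\int\ell(y,Ty)\,d\lambda_0\ge\int\ell\,d\gamma-2\varepsilon$. This proves the formula for the supremum. For the infimum, replace $\varphi$ by $-\varphi$.

\paragraph{Step 4. Admissible representations are confounders.}
Let $\widehat Z=e(A,Y)$ be admissible, with $Y=\hat g(A,\widehat Z)$. Then $(A,Y)$ and $(A,\widehat Z)$ determine each other, so $\E[u(A,Y)\mid\widehat Z]=0$. As in Step 1, both treatments have positive probability given $\widehat Z$. The identity $e(a,\hat g(a,\widehat Z))=\widehat Z$ holds almost surely on $\{A=a\}$, and therefore almost surely. So each $\hat g(a,\cdot)$ is a.e.\ injective, and $\widehat Z$ is the confounder of a model with observed law $P$.

Up to an invertible map, $\widehat Z$ thus equals $Y$ when $A=0$ and $T^{-1}(Y)$ when $A=1$, for some a.e.\ injective $T$ satisfying \eqref{eq:T}. Conversely, every such $T$ gives an admissible representation. By positivity, a statistic $D(A,Y)$ is a function of this representation if and only if
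\begin{equation}\label{eq:D}
D(0,y)=D(1,Ty)\qquad\text{for $\lambda_0$-almost every }y .
\end{equation}

\paragraph{Step 5. The identified representation.}
By Step 2, every function of $W$ satisfies \eqref{eq:D} for every $T$. Conversely, suppose that $D$ does. Use the coordinates $(W_a,V_a)$ on both sides. For $\xi\in[0,1)$, let $T_\xi$ fix $W$ and shift the rank cyclically: by $\xi$ modulo one when $m=0$, and by $\lfloor N\xi\rfloor$ places when $m>0$. Each $T_\xi$ is a.e.\ injective and satisfies \eqref{eq:T}.

Let $\xi$ be uniform and independent of $y\sim\lambda_0$. Then $y$ and $T_\xi y$ are conditionally independent given $W$. By Fubini's theorem, $D(0,y)=D(1,T_\xi y)$ almost surely. Two conditionally independent variables that are equal must be a function of the conditioning variable. So $D(0,\cdot)$ and $D(1,\cdot)$ are the same function of $W$, which proves (iii).

If $\cI(P)$ is a single point, then $T$ is unique, and all admissible representations are equivalent by Step 4. If they are all equivalent, then by (iii) each is an invertible function of $W$, so $Y$ is a function of $(A,W)$. If $Y$ is a function of $(A,W)$, then $W_1\circ T=W_0$ determines $T$. This proves (iv). \qed

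\section{Proof of Theorem~\ref{thm:closed}}

Both targets are regular, so by Theorem~\ref{thm:main}(ii) we may optimize over $\Pi$. An element of $\Pi$ is a measurable family of arbitrary couplings of $\lambda_0(\cdot\mid W)$ and $\lambda_1(\cdot\mid W)$. We argue conditionally on $W$. All choices below are made with conditional quantiles and product measures, so they are Borel in $W$.

\paragraph{Step 1. The joint distribution.}
The objective is $\sum_a\int_{B_0\times B_1}w_a(y_a)\,d\gamma$. The mass $m=\gamma(B_0\times B_1)$ lies in $[\underline m,\overline m]$. The $a$th term integrates $w_a$ against a measure of mass $m$ that is dominated by $\lambda_a$ restricted to $B_a$. It therefore lies between $\int_0^mH_a$ and $\int_{\theta_a-m}^{\theta_a}H_a$. Both quantities are nondecreasing in $m$, which gives the stated bounds.

To attain them, take $m=\underline m$ for the lower bound or $m=\overline m$ for the upper bound. For each $a$, take the submeasure of mass $m$ on $B_a$ that carries the smallest, respectively largest, values of $w_a$. Couple these two submeasures independently. The remainders have mass $1-m$ and give $B_a$ the mass $\theta_a-m$. Since $(\theta_0-m)+(\theta_1-m)\le1-m$, they can be coupled with no mass on $B_0\times B_1$.

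\paragraph{Step 2. The marginals.}
We have $\E_{Q_\gamma}f(Y(1))-\int f\,d\mu_1=\int w_0(y_0)f(y_1)\,d\gamma$. With fixed marginals, the expectation of a product is smallest under the countermonotone coupling and largest under the comonotone coupling \citep{camb}. This gives the formulas. Their difference is
\[
\E_\lambda\int_0^{1/2}\{G_0(1-v\mid W)-G_0(v\mid W)\}\{G_f(1-v\mid W)-G_f(v\mid W)\}\,dv .
\]
It vanishes for every $f$ if $w_0$ is a function of $W$.

Otherwise, take $f$ bounded, Borel and injective. Wherever $w_0$ is conditionally nonconstant, $\lambda_0(\cdot\mid W)$ is not a point mass. By Step 2 of Appendix~\ref{app:main}, neither is $\lambda_1(\cdot\mid W)$. Both factors in the integrand are nonnegative, and on this event both are positive for small $v$. So the difference is positive.

Finally, $L(0,y)=\sigma-\rho_0(y)R_0(y)$, where $R_0$ is a nonzero function of $W_0$. Hence $w_0$ is a function of $W_0$ if and only if $L(0,\cdot)$ is. This is the condition $Y\indep S\mid(A=0,W)$. \qed

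\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\subsection{The stable set}

\paragraph{Step 1. Necessity.}
Lemmas~\ref{lem:balance} and \ref{lem:pert}(b) give $\cI^*(P)\subseteq\cB(P)$. Lemma~\ref{lem:pert}(b) with $P_n=P$ shows that $\cB(P)$ is closed, hence compact. It is convex because its constraints are linear in $Q$.

\paragraph{Step 2. An approximating model.}
Let $Q\in\cB(P)$. By \eqref{eq:balance}, $L(A,Y(A))\le\sigma/q_A(\bY)$ almost surely, so $P$ has a density with respect to $\sigma\otimes P_{A,Y}$. Partition $\cY$ into dyadic cubes of side $2^{-n}$, and let $C(y)$ be the cube containing $y$. Put $\bar L(a,C)=P(S\in\cdot\mid A=a,Y\in C)$, or $\sigma$ if the conditioning event is null. Martingale convergence in $L^1$, applied to the density, gives
\[
\eta_n:=\E_P\|L(A,Y)-\bar L(A,C(Y))\|\to0 .
\]

Take the canonical extension of $Q$, and let $Z=(\bY,U)$ with $U$ an independent uniform variable. Then $Z\indep S$. Toss an independent coin. With probability $1-\varepsilon$ set $A'=A$, and otherwise draw $A'$ uniformly from $\{0,\dots,k\}$. Then $\Pr(A'=a\mid Z)>0$.

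Let $\nu_{a,C}=P(Y\in\cdot\mid A=a,Y\in C)$, or the uniform law on $C$ if the conditioning event is null. This law is atomless, and so is the law of $Z$ given $\{A'=a,\,Y(a)\in C\}$. On $\{Y(a)\in C\}$, let $g'(a,\cdot)$ be an a.e.\ injective map into $C$ that carries the latter law to $\nu_{a,C}$. Such a map exists by Lemma~\ref{lem:match}. By positivity, each $g'(a,\cdot)$ is injective off a null set for the law of $Z$.

So $(S,Z,A',g')$ is a model. Each potential outcome has stayed in its cube, and $\Pr(A'\ne A)\le\varepsilon$. Hence its counterfactual law tends to $Q$ as $n\to\infty$ and $\varepsilon\to0$.

\paragraph{Step 3. The observed law.}
Let $P'$ be the observed law of this model. Obtain $\bar P$ from $P$, and $\bar P'$ from $P'$, by redrawing the instrument from $\bar L$ evaluated at the treatment and the cube of the outcome. Then $\|P-\bar P\|=\eta_n$.

When the coin keeps $A'=A$, the conditional law of $S$ given $(A',Z)$ and the coin is $L(A,Y(A))$. Jensen's inequality therefore gives $\|P'-\bar P'\|\le\eta_n+2\varepsilon$. Under $\bar P$ and $\bar P'$, the conditional laws given the treatment and the cube agree. The two laws of the treatment and the cube differ by at most $2\varepsilon$. Altogether $\|P'-P\|\le2\eta_n+4\varepsilon$, so $Q\in\cI^*(P)$.

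\paragraph{Step 4. Completeness.}
If $S$ takes at least $k+1$ values, choose $h$ such that $h(S)$ takes each value in $\{0,\dots,k\}$ with positive probability. Use $h(S)$ in place of the uniform draw in Step 2. Positivity and the bounds above are unchanged.

The matrix with entries $\Pr(A'=a\mid Z=z,h(S)=b)$ equals $(1-\varepsilon)K_z+\varepsilon\,\mathrm{Id}$, where $K_z$ does not depend on $\varepsilon$. Its determinant is a polynomial in $\varepsilon$ that equals one at $\varepsilon=1$. By Fubini's theorem, for almost every $\varepsilon$ the matrix is nonsingular for almost every $z$. For these $\varepsilon$ the model is complete. This proves (i).

\subsection{Approximation under condition (a)}

Let $Q$ be positive and balanced. Take $Z$ as in Step 2 and keep the treatment $A$. The statistic $(C(Y(a)),L(a,Y(a)))$ of $Z$, given $A=a$, has the same law as $(C(Y),L(a,Y))$ given $A=a$ under $P$. Conditional on these statistics, $Z$ is atomless because of $U$, and $Y$ is atomless by (a).

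Lemma~\ref{lem:match} gives an a.e.\ injective $g'(a,\cdot)$ that carries the law of $Z$ given $A=a$ to that of $Y$ given $A=a$, and that preserves the cube and the value of $L$. Positivity extends these almost sure properties to the law of $Z$. Now
\[
\Pr(S\in\cdot\mid A,Z)=L(A,Y(A))=L(A,g'(A,Z)),
\]
so the new model has observed law exactly $P$. Let $n\to\infty$.

\subsection{Approximation under condition (b)}

Identify $\mathbb V$ with $\R^r$. We use the maximum norm in all Euclidean spaces.

\paragraph{Step 1. An exact local solution.}
Let $v_0,\dots,v_k$ span $\R^r$, and let $p$ be a strictly positive probability vector with $\sum_ap_av_a=0$. We claim that the following holds for some $\delta>0$. Let $\nu_0,\dots,\nu_k$ be atomless measures on $\cY$ with masses $m_a$. Suppose that
\[
\sum_am_a=1,\qquad|m_a-p_a|\le\delta,\qquad|u(a,\cdot)-v_a|\le\delta\ \ \nu_a\text{-a.e.},\qquad\sum_a\int u(a,\cdot)\,d\nu_a=0 .
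\]
Then there is a positive injective law that satisfies \eqref{eq:balance} and the spanning condition, and under which $\Pr(A=a,\,Y(a)\in\cdot)=\nu_a$ for every $a$.

By Lemma~\ref{lem:match}, identify $(\cY,\nu_a)$ modulo null sets with $[0,m_a]$ under Lebesgue measure. Write $u_a$ for $u(a,\cdot)$ in this coordinate, extend it to $\R$ by the value $v_a$, and put $F_a(x)=\int_0^xu_a$. Choose $J$ such that $(v_a)_{a\in J}$ is a basis.

The map $\Phi(x)=\sum_{a\in J}F_a(x_a)$ differs from the linear isomorphism $x\mapsto\sum_{a\in J}x_av_a$ by a map with Lipschitz constant at most $r\delta$. For small $\delta$ it is a bijection of $\R^r$, by the contraction principle. For $t\in[0,1]$ define
\[
x_a(t)=m_at\quad(a\notin J),\qquad(x_a(t))_{a\in J}=\Phi^{-1}\Big(-\sum_{a\notin J}F_a(m_at)\Big).
\]
Then $\sum_aF_a(x_a(t))=0$ for all $t$. Since $\sum_aF_a(0)=\sum_aF_a(m_a)=0$ and $\Phi$ is injective, $x_a(0)=0$ and $x_a(1)=m_a$ for every $a$.

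For $t<t'$, let $\xi_a=\{x_a(t')-x_a(t)\}/(t'-t)$. Let $\bar u_a$ be the average of $u_a$ between $x_a(t)$ and $x_a(t')$, or $v_a$ if these points coincide. Then $|\bar u_a-v_a|\le\delta$ and
\[
\sum_{a\in J}\xi_a\bar u_a=-\sum_{a\notin J}m_a\bar u_a .
\]
At $(\bar u,m)=(v,p)$ this linear system has the unique solution $\xi_a=p_a$. By continuity, for small $\delta$ we have $p_a/2\le\xi_a\le2p_a$ for all $a$ and all $t<t'$. So each $x_a$ is an increasing bi-Lipschitz bijection from $[0,1]$ to $[0,m_a]$. In particular it preserves null sets.

Give $(A,t)$ the law $\Pr(A=a,dt)=x_a'(t)\,dt$, and set $Y(a)=x_a(t)$. This law is positive and injective and has the required marginals. Changing variables in $\sum_aF_a(x_a(t))=0$ shows that $\sum_au_a(x_a)x_a'$ integrates to zero over every interval $[0,t]$. It therefore vanishes almost everywhere, which is \eqref{eq:balance}. For small $\delta$, vectors within $\delta$ of the $v_a$ still span $\R^r$. This proves the claim.

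\paragraph{Step 2. Localization.}
Let $Q$ be positive, balanced and spanning, and fix $\varepsilon>0$. Consider the map
\[
\by\mapsto\big(\by,\ (u(a,y_a))_a,\ (q_a(\by))_a\big).
\]
Almost every value $(\by,v,p)$ satisfies the hypotheses of Step 1. Around each such value take an open ball of radius $\min\{\varepsilon,\delta(v,p)\}$. Countably many of these balls cover all such values. So, up to a null set, $\cY^{k+1}$ splits into Borel sets $D_1,D_2,\dots$ of probabilities $\beta_i>0$, each mapped into one ball. Let $(\by^i,v^i,p^i)$ be the center of that ball and $\delta_i$ its radius.

Let $f_a^i$ be the density of $Q(A=a,\,Y(a)\in\cdot,\,\bY\in D_i)$ with respect to $\mu_a$. Then $\sum_if_a^i=1$. Almost everywhere on $\{f_a^i>0\}$ we have $|y-y_a^i|\le\varepsilon$ and $|u(a,y)-v_a^i|\le\delta_i$. Moreover,
\[
\Big|\beta_i^{-1}\int f_a^i\,d\mu_a-p_a^i\Big|\le\delta_i,\qquad\sum_a\int u(a,\cdot)f_a^i\,d\mu_a=0 .
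\]
The first relation holds because the normalized mass is the average of $q_a$ over $D_i$. The second follows from \eqref{eq:balance}.

\paragraph{Step 3. Purification.}
Fix $a$. We find a partition $(E_a^i)_i$ of $\cY$, modulo $\mu_a$-null sets, with $E_a^i\subseteq\{f_a^i>0\}$ and
\[
\int_{E_a^i}(1,u(a,\cdot))\,d\mu_a=\int f_a^i\,(1,u(a,\cdot))\,d\mu_a\qquad\text{for all }i .
\]
We use the extreme point argument of \citet{lind}. Consider the sequences $(h^i)$ in $L^\infty(\mu_a)$ such that $0\le h^i\le\mathbf 1\{f_a^i>0\}$, $\sum_ih^i\le1$, and $h^i$ has the same integral against $(1,u(a,\cdot))$ as $f_a^i$. They form a nonempty convex set, compact in the product of the weak-$*$ topologies. The mass constraints force $\sum_ih^i=1$. By the Krein--Milman theorem the set has an extreme point.

Suppose that this point is not a sequence of indicators. Then there are $i\ne j$, $\eta>0$ and a set of positive measure on which $h^i,h^j\ge\eta$. Since $\mu_a$ is atomless, the bounded functions supported on that set form an infinite-dimensional space. So some nonzero $\zeta$ among them has $|\zeta|\le\eta$ and integrates to zero against $(1,u(a,\cdot))$. Replacing $(h^i,h^j)$ by $(h^i\pm\zeta,h^j\mp\zeta)$ preserves all the constraints, which contradicts extremality. The extreme point therefore gives the partition.

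\paragraph{Step 4. Assembly.}
For each $i$, apply Step 1 with $\nu_a$ equal to $\beta_i^{-1}\mu_a$ restricted to $E_a^i$. Mix the resulting laws with weights $\beta_i$, and call the mixture $Q'$. The sets $E_a^i$ are disjoint in $i$, so any one potential outcome determines $i$. Hence $Q'$ is injective, positive, balanced and spanning, and $Q'\in\cI(P)$ by Lemma~\ref{lem:balance}.

Under both $Q$ and $Q'$, the event that $A=a$ in piece $i$ has probability $\int f_a^i\,d\mu_a$, and on it $\bY$ is within $\varepsilon$ of $\by^i$. So $Q'\to Q$ weakly as $\varepsilon\to0$. This proves (ii).

Finally, repeat the construction with the coordinate on $E_0^1$ reversed. Consider the units whose $Y(1)$ lies in a short initial segment of $E_1^1$. By the bi-Lipschitz bounds, their $Y(0)$ lies in a short initial segment of $E_0^1$ in the first construction, and in a short final segment in the second. The two laws are distinct, and both are spanning elements of $\cI(P)$. This proves the failure of point identification stated in Remark~\ref{rem:square}. \qed

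\section{Proof of Theorem~\ref{thm:cont}}

\paragraph{Step 1. A nearly independent representation.}
By Borel isomorphisms, we may take $Y\in[0,1]$ and $A$ uniform on $[0,1]$. Let $F_a$ be the distribution function of $\nu_a$, and put $V=F_A(Y)$. Then $Y=F_A^{-1}(V)$ almost surely. Given $S=s$, the pair $(A,V)$ has a density $f(a,v\mid s)$, which we extend periodically in $v$. The assumption on null sets gives $\int f(a,v\mid s)\,\sigma(ds)>0$ almost everywhere.

Let $Z_n=V+nA$ modulo one. Its density given $S=s$ is
\[
f_n(z\mid s)=\int_0^1f(a,z-na\mid s)\,da .
\]
The linear map $f\mapsto f_n$ is a contraction in $L^1$. It sends a fixed trigonometric polynomial to its mean for all large $n$. Such polynomials are dense, so $f_n(\cdot\mid s)\to1$ in $L^1$ for almost every $s$. By dominated convergence,
\[
\Delta_n:=\iint|f_n(z\mid s)-1|\,dz\,\sigma(ds)\to0 .
\]

\paragraph{Step 2. The model.}
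Let $Z$ be uniform on $[0,1)$ and independent of $S$. Given $(Z,S)=(z,s)$, draw $A$ from the density $f(a,z-na\mid s)/f_n(z\mid s)$, or uniformly if the denominator vanishes. Put $g(a,z)=F_a^{-1}(z-na\bmod1)$.

The quantile function of an atomless law is strictly increasing, so $g(a,\cdot)$ is injective. Also $g(a,Z)\sim\nu_a$. The density of $(A,Z)$ is positive almost everywhere, so positivity holds. The law of $(S,Z,A)$ is within $\Delta_n$ of the law of $(S,Z_n,A)$ under $P$. In both cases the outcome is obtained by applying $g$. So the observed law is within $\Delta_n$ of $P$.

\paragraph{Step 3. Completeness.}
If $S$ is atomless, choose a set of instrument values of probability $\eta>0$, and a function $t$ such that $t(S)$ is uniform on $[0,1]$ given that set. On that set, replace the treatment density by the one proportional to $e^{t(s)a}$. This changes the observed law by at most $2\eta$, preserves positivity, and leaves the law of $Y(a)$ unchanged. The new model is complete by uniqueness of Laplace transforms. Choose $n$ and $\eta$ with $\Delta_n+2\eta\le\varepsilon$. \qed

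\section{Proof of Theorem~\ref{thm:inf}}

\paragraph{Step 1. Validity and consistency.}
The inclusion follows from Lemma~\ref{lem:pert}(a). Fix $\varphi$ and $\varepsilon>0$. We claim that, for all small $\delta$ and all $\tilde P$ with $\|\tilde P-P\|\le\delta$, every $Q\in\cB_\delta(\tilde P)$ has $\E_Q\varphi$ within $\varepsilon$ of $C_\varphi$. Otherwise there is a sequence of counterexamples with $\delta\to0$. By compactness a subsequence converges weakly, and by Lemma~\ref{lem:pert}(b) its limit lies in $\cB(P)$. This is a contradiction. The claim and the inclusion together give consistency.

\paragraph{Step 2. Optimality.}
Let $\mathcal C$ be the confidence set and let $\psi\in C_\varphi$. By Theorem~\ref{thm:finite}(i), there are models with observed laws $P_j$ and target values $\psi_j$ such that $\|P_j-P\|\to0$ and $\psi_j\to\psi$. For large $j$,
\[
P^n(\psi_j\in\mathcal C)\ge1-\alpha-n\|P_j-P\| .
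\]
Since $\mathcal C$ is closed, it contains $\psi$ whenever it contains infinitely many $\psi_j$. The reverse Fatou lemma gives $P^n(\psi\in\mathcal C)\ge1-\alpha$. \qed

\end{document}
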